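# HOW MUCH INDEPENDENCE DOES LEVEL SET ESTIMATION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

From $n$ independent observations, pruned dyadic trees recover a level set with a box-counting boundary in $[0,1]^d$ at the minimax rate $n^{-1/d}$, up to logarithms. We ask what remains when the observations are only $k$-wise independent. We assume $d\ge2$, bounded responses, a bounded design density and, for the lower bounds, a box-counting constant of at least $6^d$. For fixed $k=2^J$ or $k=2^J+1$ with $J\ge1$, the minimax weighted symmetric difference has order
$$n^{-(d^J-1)/(d^{J+1}-1)},$$
up to constants if $d\ge3$ and up to a logarithmic factor if $d=2$. For other $k$ we bound the exponent from both sides. When $k$ may grow with $n$, the rate $n^{-1/d}$ is attainable up to logarithms if and only if $k$ is at least of order $(\log n/\log\log n)^{\log_d2}$. The upper bounds are attained in linear time by a tree whose penalty charges fine-scale noise to coarse ancestors. The lower bounds hide a false boundary in the noise by cancelling its cumulants scale by scale.

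## 1. INTRODUCTION

Level set estimation seeks the region where a field, observed in noise, exceeds a threshold. Willett and Nowak [1] estimate this region with a dyadic tree and a spatially adaptive penalty. They need no smoothness of the field. It is enough that the boundary of the region meets $O(M^{d-1})$ cells of the grid of side $1/M$, for every $M$. Their penalty comes from Hoeffding's inequality, which uses the joint independence of the whole sample.

This paper asks how much of that independence is needed. We suppose only that every $k$ of the observations are independent. Such noise can imitate a boundary, and the problem is to find how large the imitation can be.

The obvious approach replaces Hoeffding's inequality in each cell by a $k$th moment bound. For even $k$ this leads to the exponent $k/(kd+2)$, which falls short of $1/d$ by order $1/k$. That exponent is not optimal once $k\ge4$. The box-counting condition holds at every scale, so the cells of a false boundary must cluster, and sums of squares limit how much clustering the noise can produce. The clusters must cluster in turn, and each doubling of $k$ allows the argument to be repeated once more. The true shortfall has order $k^{-\log_2d}$. The first minimax exponents are as follows.

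| | $k=2,3$ | $k=4,5$ | $k=8,9$ | independent |
|---|---|---|---|---|
| $d=2$ | $1/3$ | $3/7$ | $7/15$ | $1/2$ |
| $d=3$ | $1/4$ | $4/13$ | $13/40$ | $1/3$ |

Theorems 3 and 4 prove these rates in the model of Section 2. Their exponents agree when $k$ or $k-1$ is a power of two; for other $k$ the exact exponent is left open. Theorem 5 determines which sequences $k=k_n$ preserve the guarantee of [1].

### 1.1. Relationship to previous work

The error metric, the boundary class and the form of the estimator come from [1, 2], which build on the dyadic decision trees of Scott and Nowak [3]. These papers and later analyses of tree classifiers, such as [4], assume independent observations. We know of no earlier minimax result for set estimation under limited independence.

Limited independence is well studied in the theory of algorithms. Moment bounds for a single sum appear in [5]. Controlling a sum of squares with four-wise independence, which is the first step of our recursion, is familiar from Alon, Matias and Szegedy [6]. Pătraşcu and Thorup [7] construct bad hash functions by balancing low moments across the levels of a binary tree, an idea related to our cancellation of cumulants. Lemma 1 below is a variant of the duality argument of O'Donnell and Zhao [8] for correcting an almost $k$-wise uniform law. The new ingredients are the iteration over scales and the construction showing that it is optimal.

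### 1.2. Notation

Throughout, $d\ge2$. The dyadic cubes of depth $j$ have side $2^{-j}$ and partition $[0,1]^d$. For real $u\ge1$ put
$$\kappa(u)=\frac{u^{\log_2d}-1}{d-1},\qquad a(u)=\frac{\kappa(u)}{d\kappa(u)+1}.$$
Thus $\kappa(2^J)=1+d+\dots+d^{J-1}$ and $a(2^J)=(d^J-1)/(d^{J+1}-1)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\mathbb I$ for an indicator, and $C_d$ for a constant depending only on $d$.

## 2. ERROR METRIC AND OBSERVATION MODEL

After an affine change of units, the level is zero and the responses lie in $[-1,1]$. We observe pairs $(x_l,y_l)\in[0,1]^d\times[-1,1]$, $l=1,\dots,n$, each with law $P$. Let
$$f(x)=\mathbb E[y_l\mid x_l=x],\qquad S=\{f\ge0\}.$$
Fix $B,\rho\ge1$ and $2\le k\le n$. A joint law of the sample is *admissible* if:

1. every $k$ of the pairs are independent;
2. the design law $P_X$ has density at most $\rho$;
3. for every integer $M\ge1$, the boundary of $S$ relative to $[0,1]^d$ meets at most $BM^{d-1}$ of the $M^d$ closed grid cells of side $1/M$.

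Up to normalization, the risk and empirical risk of [1] are
$$R(F)=-\int_Ff\,dP_X,\qquad \widehat R(F)=-\frac1n\sum_ly_l\,\mathbb I\{x_l\in F\}.$$
The excess risk is the weighted symmetric difference
$$\mathcal E(F)=R(F)-R(S)=\int_{F\triangle S}|f|\,dP_X.$$
We study $\mathcal M_{n,k}=\inf_{\widehat S}\sup\mathbb E\,\mathcal E(\widehat S)$, where the supremum is over admissible laws.

## 3. LEVEL SET ESTIMATION PROCEDURE

Set $J=\lfloor\log_2k\rfloor$, $\kappa=\kappa(2^J)$, $a=a(2^J)$ and $L=\lfloor a\log_2n\rfloor$. Then $2^{dL}\le n$.

Consider trees of dyadic cubes of depth at most $L$, in which every internal node has all $2^d$ children and every leaf is labelled "in" or "out". We identify a tree $T$ with the union of its "in" leaves. Let $T_j$ be its set of nodes of depth $j$, and put
$$\nu_j(T)=2^{-j(d-1)}|T_j|.$$

To each depth $j\le L$ we attach a sequence of coarser depths. For $0\le i<J$ define the integers
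$$e_i=d^i\lceil j/\kappa\rceil+2^{i+3}\omega_i,\qquad
\omega_i=\begin{cases}1,&d\ge3,\\ (J-i)/2,&d=2.\end{cases}$$
They satisfy
$$e_{i+1}\le de_i-2^{i+3},\qquad \sum_{i<J}e_i\ge j.\tag{1}$$
Let $j_0=j$ and $j_{i+1}=(j_i-e_i)_+$, and let $I$ be the least index $i\ge1$ with $j_i=0$. By (1), $I\le J$. Keeping in mind that $e_i$, $j_i$ and $I$ depend on $j$, put
$$\tau_j=2\sqrt{\frac{\rho\,2^{e_0-jd}}n},\qquad \epsilon_j=2^{j(d-1)}\tau_j,\qquad
\bar\nu_j(T)=\sum_{i<I}2^{-i-1}\big(\nu_{j_i}(T)+\nu_{j_{i+1}}(T)\big).$$
The penalty and the estimator are
$$\Phi(T)=\sum_{j=0}^L\epsilon_j\bar\nu_j(T),\qquad
\widehat T=\arg\min_T\ \widehat R(T)+\Phi(T).\tag{2}$$

Part of the noise at depth $j$ is thus charged to ancestors at depths $j_1,j_2,\dots$. A tree pays more for scattered small cubes than for the same number of clustered ones.

The penalty is a sum of depth-dependent weights over the nodes, so bottom-up pruning computes $\widehat T$ in $O(n)$ operations for fixed $d$. The procedure uses $k$ and $\rho$, but not $B$.

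## 4. PERFORMANCE ANALYSIS

The analysis rests on a deviation bound that is uniform over trees. Write $\epsilon=\sum_{j\le L}\epsilon_j$.

**Theorem 1.** *Under conditions 1 and 2, there is a random variable $W\ge0$ with $\mathbb EW\le2\epsilon$ such that*
$$|\widehat R(T)-R(T)|\le\Phi(T)+W\quad\text{for all }T.$$

*Proof.* For the analysis only, retain each observation according to an independent fair coin, and put
$$\Delta_Q=\frac2n\sum_{l\text{ retained}}y_l\,\mathbb I\{x_l\in Q\}-\int_Qf\,dP_X.$$
It suffices to find, for each $j$, a variable $W_j\ge0$ with $\mathbb EW_j\le2$ and
$$\sum_{Q\in T_j}|\Delta_Q|\le\epsilon_j\big(\bar\nu_j(T)+W_j\big)\quad\text{for all }T.\tag{3}$$
The theorem then follows by summing over $j$ and averaging over the coins.

*Comparison with a Poisson sample.* Let $\mathbb E_*$ denote expectation when the retained points are replaced by a Poisson process of intensity $nP/2$. The ratio of the Binomial$(n,1/2)$ and Poisson$(n/2)$ probabilities of a count $t\le n$ is
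$$2^{-n}e^{n/2}\prod_{0\le l<t}(2-2l/n)\le2^{1-n}e^{n/2}\exp\int_0^{n/2}\log(2-2x/n)\,dx=2.$$
Suppose a nonnegative function $\Psi$ of the retained points is a sum of terms, each involving at most $k$ observations and their coins. Its mean is the same as under full independence, so
$$\mathbb E\Psi\le2\,\mathbb E_*\Psi.\tag{4}$$

*Iterated sums of squares.* Fix $j$ and let $s_i=2^{j_i-j_{i+1}}$. Then $s_i\le2^{e_i}$, with equality for $i\le I-2$. For $Q$ of depth $j_0$ put $Y^{(0)}_Q=\Delta_Q/\tau_j$. For $Q'$ of depth $j_{i+1}$ put
$$Y^{(i+1)}_{Q'}=s_i^{1-d}\sum_{Q\subseteq Q'}\Big((Y_Q^{(i)})^2-\mathbb E_*(Y_Q^{(i)})^2\Big),$$
where $Q$ runs over the $s_i^d$ subcubes of depth $j_i$. We claim that under the Poisson law, for even $p\ge2$ and $i<I$,
$$\|Y_Q^{(i)}\|_p\le2^{-e_i/2}(p/2)^{2^{i+1}-1}.\tag{5}$$

For $i=0$, the variable $n\Delta_Q/2$ is centered, and its cumulants are at most $\mu=\rho n2^{-jd}\ge1$ in absolute value. Its $p$th moment is a sum over partitions with at most $p/2$ blocks, and so is at most $(p/2)^p\mu^{p/2}$. This gives (5).

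For the induction step, symmetrization and the inequalities of Khintchine and Minkowski give, for independent $\zeta_l$,
$$\Big\|\sum_l(\zeta_l-\mathbb E\zeta_l)\Big\|_p\le2\sqrt p\,\Big(\sum_l\|\zeta_l\|_p^2\Big)^{1/2}.$$
Disjoint cubes are independent under the Poisson law. Hence, for $i\le I-2$,
$$\|Y^{(i+1)}_{Q'}\|_p\le2\sqrt p\;s_i^{1-d/2}\,2^{-e_i}\,p^{2^{i+2}-2}
\le2^{2^{i+2}-de_i/2}(p/2)^{2^{i+2}-1}.$$
By (1), this proves (5). Taking $p=2$, we obtain for every $i<I$
$$s_i^{1-d}\sum_{Q\subseteq Q'}\mathbb E_*(Y^{(i)}_Q)^2\le s_i2^{-e_i}\le1.\tag{6}$$

*Passing to ancestors.* Put $A_i=2^{-j_i(d-1)}\sum_{Q\in T_{j_i}}|Y_Q^{(i)}|$. Every cube of $T_{j_i}$ lies in a cube of $T_{j_{i+1}}$. Apply $|y|\le(1+y^2)/2$, extend the sum of squares to all subcubes of these ancestors, and use (6). This yields
$$A_i\le\tfrac12\big(\nu_{j_i}(T)+\nu_{j_{i+1}}(T)+A_{i+1}\big).$$
Iterating gives (3) with $W_j=2^{-I}|Y^{(I)}_{[0,1]^d}|$, which does not depend on $T$.

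Finally, $(Y_Q^{(I-1)})^2$ is a sum of terms involving at most $2^I\le k$ observations. So (4) and (6) give $\mathbb EW_j\le3\cdot2^{-I}\le2$. ∎

As in [1], the deviation bound splits the risk into approximation and estimation errors.

**Theorem 2.** *Under conditions 1 and 2,*
$$\mathbb E\,\mathcal E(\widehat T)\le\min_T\big(\mathcal E(T)+2\Phi(T)\big)+4\epsilon.$$

*Proof.* For every $T$, Theorem 1 and (2) give
$$R(\widehat T)\le\widehat R(\widehat T)+\Phi(\widehat T)+W\le\widehat R(T)+\Phi(T)+W\le R(T)+2\Phi(T)+2W.$$
Subtract $R(S)$ and take expectations. ∎

**Theorem 3.** *For every admissible law, with $J=\lfloor\log_2k\rfloor$,*
$$\mathbb E\,\mathcal E(\widehat T)\le
\begin{cases}C_d\,\rho B\,n^{-a(2^J)},&d\ge3,\\ C_2\,\rho B\,k^3\,n^{-a(2^J)},&d=2.\end{cases}$$

*Proof.* Form $T$ by splitting each cube of depth less than $L$ whose closure meets $\partial S$. Then $\nu_j(T)\le2B$ for all $j$, so $\Phi(T)\le4B\epsilon$. Leaves whose closures miss $\partial S$ can be labelled without error. Therefore $\mathcal E(T)\le\rho B2^{-L}\le2\rho Bn^{-a}$.

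It remains to bound $\epsilon$. We have
$$\epsilon_j\le2^{2+4\omega_0}\sqrt{\rho/n}\;2^{j(d-2+1/\kappa)/2}.$$
Since $d+1/\kappa=1/a$, the right side at $j=L$ is at most $2^{2+4\omega_0}\sqrt\rho\,n^{-a}$. If $d\ge3$, then $\omega_0=1$ and the terms grow by a factor of at least $\sqrt2$. If $d=2$, then $2^{4\omega_0}\le k^2$ and the geometric sum costs a factor of at most $4\kappa\le4k$. Now apply Theorem 2. ∎

## 5. LOWER BOUNDS

Let $q=\lfloor k/2\rfloor$. The next result matches the exponent of Theorem 3 whenever $2q$ is a power of two.

**Theorem 4.** *Let $B\ge6^d$. There is $c=c(d,k)>0$ such that*
$$\mathcal M_{n,k}\ge
\begin{cases}c\,n^{-a(2q)},&d\ge3\text{ or }k\le3,\\ c\,(n\log^2n)^{-a(2q)},&d=2\text{ and }k\ge4.\end{cases}$$
*This holds even if the locations are independent and uniform and the responses are $\pm1$.*

We construct a random field that has the moments of white noise up to degree $k$, yet is large on a box-counting set. One copy will determine $f$, and a second copy will be part of the noise. The data will not reveal which is which.

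### 5.1. Prescribing moments

We use the hypercontractive inequality [9, Chapters 9 and 11]: a polynomial $p$ of degree at most $j$ in independent fair signs, or in independent standard Gaussians, satisfies
$$\|p\|_r\le(r-1)^{j/2}\|p\|_2\qquad(r\ge2).\tag{7}$$

**Lemma 1.** *On a finite probability space, let $\mathcal V$ be a linear space of functions that contains the constants and satisfies $\|p\|_4\le3^{k/2}\|p\|_2$ for all $p\in\mathcal V$. If $\mathbb E\psi=0$ and $\|\psi\|_{2k}\le1/3$, then some probability measure on the same space gives every $p\in\mathcal V$ the mean $\mathbb E[(1+\psi)p]$.*

*Proof.* Interpolation gives $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, so $\|p\|_2\le3^k\|p\|_1$. Interpolating again,
$$\|p\|_{2k/(2k-1)}\le\|p\|_1^{1-1/k}\|p\|_2^{1/k}\le3\|p\|_1.$$
Thus $|\mathbb E\psi p|\le\|p\|_1$ on $\mathcal V$. By the Hahn–Banach theorem there is $\tilde\psi$ with $|\tilde\psi|\le1$ and $\mathbb E\tilde\psi p=\mathbb E\psi p$ on $\mathcal V$. Use the density $1+\tilde\psi$. ∎

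From now on, power series in $t$, including moment generating functions, are taken modulo terms of total degree greater than $k$.

For a homogeneous polynomial $F=\sum_\alpha c_\alpha t^\alpha$ of degree $j$, let $[F]^2=\sum_\alpha c_\alpha^2\,\alpha!/j!$. Then $[F]$ is the Hilbert–Schmidt norm of the associated symmetric tensor, so $[FF']\le[F][F']$. Homogeneous polynomials of positive degree in disjoint sets of variables are orthogonal.

For an even polynomial $F$ without constant term, let $F^{(u)}$ be its part of degree $2u$. For $w>0$ define the submultiplicative norm
$$|F|_w=\sum_{u=1}^q(2k^2/w)^u\,[F^{(u)}].$$

**Lemma 2.** *(a) If $|C|_{\sigma^2}\le1/4$, there is a finitely supported random vector with entries in $[-2k\sigma,2k\sigma]$ and moment generating function $\exp(\sigma^2|t|^2/2-C(t))$.*

*(b) If $kms^2\le1/8$, there are random signs $\xi_1,\dots,\xi_m$ such that every product of $j\le k$ distinct signs has mean $\mathbb E(\mathrm isG)^j$. Here $G$ is standard Gaussian and $\mathrm i^2=-1$.*

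*Proof.* (a) By scaling, take $\sigma=1$. The Gauss–Hermite law with $k^2+1$ nodes has the standard Gaussian moments up to degree $2k^2+1$. Its nodes lie in $[-2k,2k]$, because they are the eigenvalues of a Jacobi matrix with zero diagonal and off-diagonal entries at most $k$. Under a product of these laws, polynomials of degree at most $k$ have their Gaussian $L^2$, $L^4$ and $L^{2k}$ norms.

Write $F=e^{-C}-1=\sum c_\alpha t^\alpha$ and put $\psi=\sum c_\alpha\mathrm{He}_\alpha$, where the $\mathrm{He}_\alpha$ are the monic Hermite polynomials. By (7),
$$\|\psi\|_{2k}\le\sum_u(2k)^u\sqrt{(2u)!}\,[F^{(u)}]\le|F|_1\le e^{1/4}-1<\tfrac13.$$
Under the Gaussian law, $\mathbb E[(1+\psi(G))e^{\langle t,G\rangle}]=e^{|t|^2/2}(1+F(t))$. Apply Lemma 1 to the polynomials of degree at most $k$.

(b) On the uniform cube, take
$$\psi=\sum_{u=1}^q(-s^2)^u(2u-1)!!\sum_{|U|=2u}\prod_{l\in U}\xi_l.$$
Since $(2u-1)!!\binom m{2u}^{1/2}\le m^u$, inequality (7) gives $\|\psi\|_{2k}\le\sum_{u\ge1}(2kms^2)^u\le1/3$. Apply Lemma 1 again. ∎

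### 5.2. Hiding a boundary

Now let $L\ge1$ be arbitrary. Call the cubes of depth $L$ *cells*, and say that a cube $Q$ of depth $L-h$ has *height* $h(Q)=h$.

Select the root. Recursively, each selected cube of positive height tosses a fair coin and selects either its $2^{d-1}$ left children or its $2^{d-1}$ right children, left and right referring to the first coordinate. Let $D$ be the set of selected cells. Each cell lies in $D$ with probability $2^{-L}$. Give the cells independent fair signs $\varsigma_A$.

Define
$$\lambda=\frac L{\kappa(2q)},\qquad\beta=\frac d2-1,\qquad\eta=(d-1)(1-\log_d2)-\beta.$$
Let $\ell=\sum_{i=0}^L2^{-\eta i}$ if $q\ge2$, and $\ell=1$ if $q=1$. For $d=2$ we have $\eta=0$, so $\ell\le L+1$. For $d\ge3$ we show below that $\eta>0$, so $\ell\le C_d$. Finally put
$$\theta=(2^{d-1}k\ell)^{-2}\le\frac1{16},\qquad z=\sqrt{\frac{\theta\,2^\lambda}{2k^2}}.$$

**Lemma 3.** *There are a number $0<V\le3k^2$ and a finitely supported random field $(Z_A)$ on the cells such that:*

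*(i) its joint moments of total degree at most $k$ are those of independent $N(0,V)$ variables;*

*(ii) $|Z_A-z\varsigma_A\mathbb I\{A\in D\}|\le6k^3$ for every cell $A$.*

*Proof.* We add bounded fields that cancel the cumulants of $z\varsigma_A\mathbb I\{A\in D\}$. Put $H_u=\lambda\kappa(u)$, so that $H_1=0$ and $H_{2q}=L$. Cumulants of degree $2u$ will be cancelled at height $\lceil H_{2u}\rceil$.

*Step 1: the scale function.* Let
$$\phi(h)=\lambda\big(1+(d-1)h/\lambda\big)^{1-\log_d2}.$$
This function is nondecreasing and concave, and $\phi(H_u)=\lambda u^{\log_2d-1}$. Hence
$$u\phi(H_u)=H_{2u}-H_u,\qquad u\phi(H_{2u})=\tfrac d2(H_{2u}-H_u).\tag{8}$$
So the concave function $h\mapsto u\phi(h)-\beta h$ takes equal values at $H_u$ and $H_{2u}$. Its derivative at $H_u$ is $\eta$. For $d\ge3$ the concavity is strict, which gives $\eta>0$. Concavity also gives
$$u\phi(h)-u\phi(g)-\beta(h-g)\ge\eta\big(\min(h,H_u)-g\big)\tag{9}$$
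whenever $0\le g\le\min(h,H_u)$ and $h\le H_{2u}$.

*Step 2: the cumulant recursion.* By induction on the height of $Q$, we define deterministic even polynomials in the variables $(t_A)_{A\subseteq Q}$. Put
$$N_A=\log\cosh(zt_A)\ \text{ for a cell }A,\qquad
N_Q=\log\cosh\frac{K_Q^+-K_Q^-}2\ \text{ if }h(Q)\ge1,$$
where $K_Q^+$ and $K_Q^-$ are the sums of $K_{Q'}$ over the right and left children of $Q$. With $R$ running over all dyadic subcubes of $Q$ down to the cells, put
$$\Sigma_Q=\sum_{R\subseteq Q}2^{h(R)-h(Q)}N_R,\qquad
K_Q=\sum_{u:\,\lceil H_{2u}\rceil>h(Q)}\Sigma_Q^{(u)},\qquad
\Gamma_Q=\sum_{u:\,\lceil H_{2u}\rceil=h(Q)}\Sigma_Q^{(u)}.$$
Here $N_Q$ records the cumulants created at $Q$, $\Gamma_Q$ those to be cancelled there, and $K_Q$ those that remain.

Write $g(R)=(h(R)-1)_+$. Then
$$N_R^{(u)}\ne0\quad\Longrightarrow\quad g(R)\le H_u\ \text{ and }\ h(R)\le\lceil H_{2u}\rceil.\tag{10}$$
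This is clear for cells. For other cubes, each term of $N_R^{(u)}$ is a product of at least two homogeneous parts of the children's $K$'s. One factor has degree $2v\le u$, and its presence requires $h(R)-1<H_{2v}\le H_u$.

For $h(Q)\ge1$, the definitions and (10) give $K_Q+\Gamma_Q=N_Q+(K_Q^++K_Q^-)/2$. Equivalently,
$$e^{K_Q}=e^{-\Gamma_Q}\cdot\tfrac12\big(e^{K_Q^+}+e^{K_Q^-}\big).$$
For cells, $K_A=N_A$ and $\Gamma_A=0$. By induction, given that $Q$ is selected, $e^{K_Q}$ is the conditional mean of
$$\exp\Big(\sum_{A\in D,\ A\subseteq Q}N_A-\sum_{Q'\subseteq Q\text{ selected}}\Gamma_{Q'}\Big).$$
At the root $K_Q=0$, because $H_{2u}\le L$ for $u\le q$. Therefore
$$\mathbb E\exp\Big(\sum_{A\in D}N_A-\sum_{Q\text{ selected}}\Gamma_Q\Big)=1.\tag{11}$$

*Step 3: the size of the cumulants.* We claim that every cube $R$ satisfies
$$|N_R|_{2^{\phi(g(R))}}\le\theta.\tag{12}$$
The absolute values of the Taylor coefficients of $\log\cosh y$ are the coefficients of $-\log\cos y$, and $-\log\cos y\le y^2$ on $[0,1]$. Since $\phi(0)=\lambda$, the choice of $z$ proves (12) for cells. If $q=1$, all other $N_R$ vanish and we are done.

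Otherwise, assume (12) up to height $h$, and let $Q'$ have height $h$. Its $2^{d(h-h')}$ subcubes of height $h'$ involve disjoint variables. By orthogonality, their contribution to $[\Sigma_{Q'}^{(u)}]$ is at most $2^{\beta(h-h')}\max_R[N_R^{(u)}]$.

If $K_{Q'}^{(u)}\ne0$, then $h<H_{2u}$. Writing $g=(h'-1)_+$, we obtain from (9), (10) and (12)
$$\begin{aligned}
(2k^2)^u2^{-u\phi(h)}[K_{Q'}^{(u)}]
&\le\theta\sum_{h'\le h,\ g\le H_u}2^{\beta(h-g)+u\phi(g)-u\phi(h)}\\
&\le\theta\sum_{h'\le h,\ g\le H_u}2^{-\eta(\min(h,H_u)-g)}\le2\ell\theta.
\end{aligned}$$
Summing over $u$ gives $|K_{Q'}|_{2^{\phi(h)}}\le k\ell\theta$. For $Q$ of height $h+1$ it follows that
$$\big|(K_Q^+-K_Q^-)/2\big|_{2^{\phi(h)}}\le2^{d-1}k\ell\theta=\sqrt\theta.$$
Submultiplicativity now gives $|N_Q|_{2^{\phi(h)}}\le-\log\cos\sqrt\theta\le\theta$, which proves (12).

*Step 4: cancellation.* For each cube $R$ let
$$C_R=\sum_u2^{h(R)-\lceil H_{2u}\rceil}N_R^{(u)}\;
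\mathbb I\{R\text{ lies in a selected cube of height }\lceil H_{2u}\rceil\}.$$
Then $\sum_RC_R=\sum_{Q\text{ selected}}\Gamma_Q$. For $0\le h\le L$ put
$$\sigma_h=\max_{v\in\{1,\dots,q\}}2^{-|(h-1)_+-H_v|/k}\le1.$$
Since $1-2^{-1/k}\ge1/(2k)$, we have $\sum_h\sigma_h\le1+4kq\le3k^2$.

Suppose $N_R^{(u)}\ne0$, and write $h=h(R)$ and $g=g(R)$. By (8) and (10),
$$2^{h-\lceil H_{2u}\rceil+u\phi(g)}\le2^{1-(H_u-g)}\le2\sigma_h^{k}\le2\sigma_h^{2u}.$$
With (12), this gives $|C_R|_{\sigma_h^2}\le2\theta\le1/4$.

Given $D$, use Lemma 2(a) to draw for each cube $R$ a vector $(G_{R,A})_{A\subseteq R}$ with moment generating function
$$\exp\Big(\tfrac12\sigma_{h(R)}^2\sum_{A\subseteq R}t_A^2-C_R(t)\Big).$$
Draw these vectors independently of one another and of the signs, and set
$$Z_A=z\varsigma_A\mathbb I\{A\in D\}+\sum_{R\supseteq A}G_{R,A}.$$
The last sum is at most $2k\sum_h\sigma_h\le6k^3$ in absolute value, which proves (ii). By (11), the moment generating function of $Z$ is $\exp(V|t|^2/2)$ with $V=\sum_h\sigma_h^2\le3k^2$. This proves (i). ∎

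### 5.3. Exchanging signal and noise

**Lemma 4.** *Let $B\ge6^d$. There is a constant $A_d$ such that $\mathcal M_{n,k}\ge2^{-L-7}$ whenever*
$$2^{L/\kappa(2q)}\ge A_d\,k^{10}\ell^2\,(L+n2^{-dL}).\tag{13}$$

*Proof.* For $A_d$ large enough, (13) implies
$$z\ge48k^3,\qquad m:=\frac{2z^2}{kV}\ge6n2^{-dL}+dL+1.$$
Let $Z$ and $Z'$ be independent copies of the field in Lemma 3, viewed as functions constant on cells. Put
$$f_Z=\frac1{16}+\frac Z{8z}.$$
Let $D^-$ be the union of the cells of $D$ with negative sign. By Lemma 3(ii), $f_Z\le-3/64$ on $D^-$ and $f_Z\ge3/64$ elsewhere.

*The boundary condition.* The boundary of $\{f_Z\ge0\}$ lies in the faces of the cells of $D$. If $M\le2^L$, choose $j$ with $M\le2^j<2M$. The $2^{j(d-1)}$ selected cubes of depth $j$ cover $D$, and the closure of each meets at most $3^d$ closed grid cells. If $M>2^L$, each of the $2d\cdot2^{L(d-1)}$ faces meets at most $2(3M2^{-L})^{d-1}$ grid cells. Both counts are at most $6^dM^{d-1}$.

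*The observations.* Draw the locations independently and uniformly. Let $\Omega$ be the event that no cell contains more than $m$ of them. Since $m$ is at least six times the mean count, Chernoff's bound gives $\mathbb P(\Omega^c)\le2^{dL-m}\le1/2$. Off $\Omega$, draw independent responses in $\{\pm1\}$ with means $f_Z(x_l)$.

On $\Omega$, put $s^2=V/(16z^2)$, so that $kms^2=1/8$. Give the locations in each cell signs $\xi_l$ as in Lemma 2(b), independently across cells and independently of $Z$ and $Z'$. Then draw conditionally independent responses in $\{\pm1\}$ with means
$$\frac1{16}+\frac{Z(x_l)+Z'(x_l)}{8z}+\frac{\xi_l}2.\tag{14}$$
These means lie in $[-1,1]$.

*Limited independence.* Condition on $Z$ and on locations in $\Omega$. Take a set $U$ of at most $k$ observations, of which $n_A$ lie in cell $A$. Let $G_A,G'_A$ be independent standard Gaussians. Lemmas 2(b) and 3(i) give
$$\begin{aligned}
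\mathbb E\prod_{l\in U}y_l
&=\mathbb E\prod_A\Big(f_Z(A)+\frac{Z'_A}{8z}+\frac{\mathrm isG_A}2\Big)^{n_A}\\
&=\prod_A\mathbb E\Big(f_Z(A)+\frac s2(G'_A+\mathrm iG_A)\Big)^{n_A}
=\prod_{l\in U}f_Z(x_l).
\end{aligned}$$
The last step uses $\mathbb E(G'+\mathrm iG)^j=0$ for $j\ge1$, which follows from rotation invariance.

Product moments determine the law of a vector of signs. So, given $Z$ and the locations, any $k$ responses are independent with means $f_Z(x_l)$. For each value of $Z$ the law of the sample is therefore admissible.

*The risk.* Write $\mathcal E_Z$ for the excess risk under $f_Z$. By (14), on $\Omega$ the conditional law of the data is symmetric in $Z$ and $Z'$. Thus every estimator satisfies
$$\mathbb E\,\mathcal E_Z(\widehat S)
\ge\tfrac12\mathbb E\big[(\mathcal E_Z(\widehat S)+\mathcal E_{Z'}(\widehat S))\,\mathbb I_\Omega\big]
\ge\tfrac3{256}\,\mathbb E\operatorname{vol}(D^-\triangle D'^-).$$
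Each cell lies in $D^-$ with probability $2^{-L-1}$, so the expected volume is at least $\frac34\,2^{-L}$. The lemma follows. ∎

*Proof of Theorem 4.* Let $b=1$ if $d\ge3$ or $k\le3$, and $b=\log^2n$ otherwise. Take the least $L\ge1$ with $2^{L/a(2q)}\ge A'nb$, where $A'=A'(d,k)$ is large. Then
$$2^{L/\kappa(2q)}\ge A'b\,n2^{-dL}.$$
For large $n$ we have $\ell^2\le C_db$, and $2^{L/\kappa(2q)}$ exceeds any fixed multiple of $L^3$. So (13) holds, and Lemma 4 gives $\mathcal M_{n,k}\ge c(nb)^{-a(2q)}$. For each of the finitely many remaining $n$, (13) holds for some $L$, so it suffices to decrease $c$. ∎

**Remark.** The gain over the cell-by-cell exponent requires control of the boundary at coarse scales. If condition 3 is replaced by a bound of $4d$ on the surface area of $\partial S$, then for fixed $k$ the minimax risk is at least of order $n^{-q/(qd+1)}$.

To see this, put each cell in $D$ independently with probability $2^{-L}$, and take $2k^2z^2=(2^L/5)^{1/q}$. For $L\ge3$, the cumulant function $C(t)=\log(1+2^{-L}(\cosh zt-1))$ satisfies $|C|_1\le\log(5/4)<1/4$. So Lemma 2(a) cancels it cell by cell, with $V=1$. With probability tending to one, both copies of $D$ have at most $2\cdot2^{L(d-1)}$ cells and $\operatorname{vol}(D^-\triangle D'^-)\ge2^{-L-1}$. Restrict the last step of Lemma 4 to this symmetric event, and take $2^{L(d+1/q)}$ to be a large constant multiple of $n$.

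### 5.4. The amount of independence needed

**Theorem 5.** *Fix $d\ge2$, $\rho\ge1$ and $B\ge6^d$, and let $2\le k_n\le n$. Then $\mathcal M_{n,k_n}\le n^{-1/d}(\log n)^{O(1)}$ if and only if*
$$\liminf_{n\to\infty}\frac{k_n}{(\log n/\log\log n)^{\log_d2}}>0.$$
*If $d\ge3$ and $k_n\ge(\log n)^{\log_d2}$, then $\mathcal M_{n,k_n}=O(n^{-1/d})$.*

*Proof.* With $J=\lfloor\log_2k\rfloor$,
$$\frac1d-a(2^J)=\frac1{d\,(d\kappa(2^J)+1)}\le d^{-J-1}\le k^{-\log_2d}.$$
Both upper bounds follow from Theorem 3 applied with $k=\min(k_n,\lceil\log n\rceil)$.

Conversely, pass to a subsequence along which the ratio tends to zero. Then $\kappa:=\kappa(2\lfloor k_n/2\rfloor)=o(\log n/\log\log n)$, so $\Theta=n^{1/(4d\kappa)}$ eventually exceeds every fixed power of $\log n$. Take $L=\lfloor d^{-1}\log_2(n/\Theta)\rfloor$. For large $n$,
$$n2^{-dL}\le2^d\Theta,\qquad 2^{L/\kappa}\ge\Theta^2.$$
Since $k_n$, $\ell$ and $L$ are all $O(\log n)$, condition (13) holds. Lemma 4 gives $\mathcal M_{n,k_n}\ge2^{-7}\Theta^{1/d}n^{-1/d}$. ∎

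## 6. CONCLUSIONS AND FUTURE WORK

In the model of Section 2, no fixed amount of independence preserves the exponent $1/d$. A slowly growing amount does, and less is needed in higher dimension. In three dimensions, independence of order $(\log n)^{0.631}$ already gives the rate $n^{-1/d}$.

Three questions remain. The exact exponent is undetermined when neither $k$ nor $k-1$ is a power of two, the first case being $k=6$. In the plane, our bounds for $k\ge4$ differ by a logarithmic factor even when their exponents agree. Finally, the estimator takes $k$ as an input, and we do not know the cost of adapting to it.

## REFERENCES

[1] R. Willett and R. Nowak, "Level set estimation via trees," *Proc. IEEE ICASSP*, 2005.

[2] R. Willett and R. Nowak, "Minimax optimal level-set estimation," *IEEE Trans. Image Processing*, vol. 16, 2007.

[3] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Information Theory*, vol. 52, 2006.

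[4] P. Binev, A. Cohen, W. Dahmen and R. DeVore, "Classification algorithms using adaptive partitioning," *Annals of Statistics*, vol. 42, 2014.

[5] J. Schmidt, A. Siegel and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Mathematics*, vol. 8, 1995.

[6] N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Computer and System Sciences*, vol. 58, 1999.

[7] M. Pătraşcu and M. Thorup, "On the $k$-independence required by linear probing and minwise independence," *Proc. ICALP*, 2010.

[8] R. O'Donnell and Y. Zhao, "On closeness to $k$-wise uniformity," *Proc. APPROX/RANDOM*, 2018.

[9] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
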